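# STOCHASTIC APPROXIMATIONS FOR COUNTABLE-STATE MARKOV CHAINS: SHARP CONDITIONS ON GAINS AND RETURN TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma, Makowski and Shwartz proved a.s. convergence for projected Stochastic Approximations driven by finite Markov chains, and used it to steer a long-run average cost by randomizing between two policies. This paper determines what survives on a countable state space when only the chains with *frozen* parameter are known to be stable. The gains $a_n$ satisfy the usual conditions, the update function is bounded and Lipschitz, the transition probabilities are log-Lipschitz, and the limiting ODE is asymptotically stable.

Suppose that the frozen return times to the initial state have tails $O(t^{-r})$, $r>1$, uniformly in the parameter. If $\sum_n a_n^{2r/3}<\infty$, the iterates converge outside an event of probability $O(\sum_n a_n^{2r/3})$ on which the state process is transient. This condition is sharp. For each $r>1$ a steering model with affine transition probabilities and affine mean cost is constructed in which, for all gains obeying a mild regularity condition, the algorithm fails with positive probability, and with probability one if the series diverges. For uniformly exponential tails, a.s. convergence holds in every model if and only if $\liminf_n na_n=0$.

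**Keywords:** Stochastic Approximation, Adaptive Control, Markov chains, return times, transience, likelihood ratios.

## 1. INTRODUCTION

Many adaptive control schemes tune a parameter $\eta_n$ from the observed states $X_n$ of a Markov chain whose transitions depend on that parameter. A basic instance is the steering scheme of Ma, Makowski and Shwartz [15]. At time $n$ the controller chooses between two policies by tossing a coin of bias $\eta_n$. It then corrects the bias according to

$$\eta_{n+1}=\Pi_{[0,1]}\{\eta_n+a_n(V-c(X_{n+1}))\},\tag{1.1}$$

with the aim of bringing the long-run average of the cost $c$ to the value $V$.

For a finite state space, convergence is proved in [15] for (1.1) and for a larger class of algorithms, under the usual conditions on the gains. The remaining assumptions are regularity of the data and properties of the chains obtained by holding the parameter fixed. It is also pointed out there that the ideas extend to a system of competing queues under moment conditions; see [16].

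The general theory for infinite state spaces uses assumptions of a different kind. Typically one Lyapunov function must serve for all parameter values in a compact set [1,2,4,6,8], or in a neighborhood of the target [7]. Such a condition controls the state process however the parameter varies within that set. Stability of each frozen chain does not. Indeed, switching between stable systems can destabilize them [14], and transience has been exhibited for adaptive Gibbs samplers [12] and for Q-learning in queueing models [3].

The purpose of this paper is to find exactly what can be deduced from the frozen chains alone. The answer is governed by the time scale $a_n^{-2/3}$. In $t$ steps the parameter moves by about $a_nt$, while $t$ coin tosses reveal a bias only to within $t^{-1/2}$. The chain therefore cannot notice that it is being adapted until $a_n^2t^3$ is of order one. The same balance appears in learning from drifting distributions [18]. Shorter excursions are shown to behave as if the parameter were frozen. A model is then constructed in which an excursion that reaches this length has a fixed chance of never ending.

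For frozen return times with tails $O(t^{-r})$, the resulting criterion is $\sum_n a_n^{2r/3}<\infty$. For gains proportional to $n^{-\rho}$, $1/2<\rho\le1$, the critical exponent is thus $r=3/(2\rho)$. Even exponential tails do not give convergence with probability one in every model, unless the gains are $o(1/n)$ along a subsequence. To my knowledge, neither threshold has been identified before.

Several of the tools are classical. Stochastic Approximations are analyzed over regeneration cycles in [17], and likelihood ratios over such cycles are used in [9]. Bounds on the probability of failure by a series in the gains are familiar from the study of lock-in [5]. The counterexample contains Fisher's exact test [13].

The model and the main results are stated in Section 2, and the examples are described in Section 3. Section 4 compares the adaptive and frozen chains. The convergence estimate is proved in Section 5, and the sharpness results in Section 6.

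Throughout, $I(A)$ is the indicator of $A$ and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes finite constants which may change from line to line but never depend on the time index.

## 2. THE STOCHASTIC APPROXIMATIONS: SET-UP AND RESULTS

### The Stochastic Approximation

Let $S$ be a countable set with a distinguished state $o$. Let $G\subset\mathbb R^p$ be compact and convex, with nearest-point projection $\Pi_G$, and let $(p_{xy}(\theta))$, $\theta\in G$, be stochastic matrices on $S$. Starting from $X_0=o$ and a given $\eta_0\in G$, the algorithm is defined by

$$P[X_{n+1}=y\mid\mathcal F_n]=p_{X_ny}(\eta_n),\qquad \eta_{n+1}=\Pi_G\{\eta_n+a_nf(\eta_n,X_{n+1})\},\tag{2.1}$$

where $\mathcal F_n=\sigma(X_0,\dots,X_n)$. The gains are deterministic and always satisfy

$$0<a_n\downarrow0,\qquad \sum_na_n=\infty,\qquad\sum_na_n^2<\infty.\tag{2.2}$$

They are called *regular* if, for some $\kappa_0>0$,

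$$a_k\ge\kappa_0\,a_n\Big(\frac{n+1}{k+1}\Big)^{4/3},\qquad k\ge n\ge0.\tag{2.3}$$

Examples are $a(n+1)^{-\rho}$ with $1/2<\rho\le1$, and $1/((n+2)\log(n+2))$. Regularity is needed only in Theorem 2.3.

Write $P^\theta$ and $E^\theta$ for the frozen chain, which starts at $o$ and has matrix $(p_{xy}(\theta))$. Put

$$\tau_n=\inf\{k\ge1:X_{n+k}=o\},\qquad\tau=\tau_0,$$

and let $\mathcal T$ be the event that $o$ is visited only finitely often.

### The assumptions

The first assumption comes in a polynomial and an exponential form. In both, $M\ge1$.

**(A1)$_r$** For a given $r>1$, $P^\theta[\tau>t]\le Mt^{-r}$ for all $t\ge1$ and $\theta\in G$.

**(A1)$_\infty$** For some $\lambda>0$, $P^\theta[\tau>t]\le Me^{-\lambda t}$ for all $t\ge1$ and $\theta\in G$.

**(A2)** $p_{xy}(\theta')\le e^{L|\theta'-\theta|}p_{xy}(\theta)$ for all $x,y\in S$ and $\theta,\theta'\in G$.

**(A3)** $|f|\le B$, and $\theta\mapsto f(\theta,x)$ is Lipschitz uniformly in $x$.

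For a bounded function $\phi$ on $G\times S$, its stationary mean under the frozen chain is

$$\pi_\phi(\theta)=\frac1{E^\theta\tau}\,E^\theta\sum_{k\ge0}I(\tau>k)\,\phi(\theta,X_{k+1}).\tag{2.4}$$

Set $F=\pi_f$. By Lemma 4.3, $F$ is Lipschitz when $r>3/2$. The last assumption is condition (C4) of [15].

**(A4)** The ODE $\dot\eta=F(\eta)$, projected on $G$, has a Liapunov stable point $\eta^*$ which attracts all of $G$.

A *steering model* is the special case in which $G=[0,1]$, the $p_{xy}(\theta)$ are affine in $\theta$, and $f=V-c$ for a bounded cost $c$. It is also required that the mean cost $J=\pi_c$ be continuous and strictly increasing, with $J(0)<V<J(1)$. Then (2.1) is the scheme (1.1), and (A3)–(A4) hold with $J(\eta^*)=V$.

### The results

The critical condition is

$$\sum_na_n^{2r/3}<\infty.\tag{2.5}$$

In view of (2.2), it holds automatically if $r\ge3$, and it can hold only if $r>3/2$.

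**Theorem 2.1** *Assume (A1)$_r$, (A2) and (A3).*

*(i) There is a constant $C$, depending only on $M,r,L,B$, such that for every $n$*

$$P[\mathcal T\mid\mathcal F_n]\le C\sum_{k\ge n}a_k^{2r/3}\qquad\text{on }\{X_n=o\}.\tag{2.6}$$

*(ii) If also (2.5) and (A4) hold, then a.s. on the complement of $\mathcal T$,*

$$\lim_n\eta_n=\eta^*\quad\text{and}\quad\lim_n\frac1n\sum_{k=1}^n\phi(X_k)=\pi_\phi(\eta^*),\tag{2.7}$$

*where $\phi$ is any given bounded function on $S$.*

Under (2.5), the probability of failure can therefore be made arbitrarily small by scaling down the gains. Part (ii) rests on the next estimate, which is proved in Section 5.

**Theorem 2.2** *Assume (A1)$_r$, (A2), (A3) and (2.5). Let $\phi$ be bounded on $G\times S$ and Lipschitz in $\theta$ uniformly in $x$, and put $Y_n=\phi(\eta_n,X_{n+1})-\pi_\phi(\eta_n)$. Let $w_n$ be deterministic and nonincreasing, with $0\le w_n\le\max\{a_n,1/(n+1)\}$. Then $\sum_nw_nY_n$ converges a.s. on the complement of $\mathcal T$.*

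**Proof of Theorem 2.1.** The event $\mathcal T$ requires a last visit to $o$. By Lemma 4.2,

$$P[\tau_k=\infty\mid\mathcal F_k]\le Ca_k^{2r/3}\qquad\text{on }\{X_k=o\}.$$

Summing over $k\ge n$ gives (i).

For (ii), the Kushner–Clark lemma is used in the following deterministic form ([11, Thm. 5.3.1], as applied in [15, proof of Thm. 2.1]). Suppose that $F$ is Lipschitz, that (A4) holds, and that $\eta_{n+1}=\Pi_G\{\eta_n+a_n(F(\eta_n)+Y_n)\}$ with $Y_n$ bounded and $\sum_na_nY_n$ convergent. Then $\eta_n\to\eta^*$.

Theorem 2.2 with $\phi=f$ and $w_n=a_n$ now gives the first limit in (2.7). The second follows from Theorem 2.2 with $w_n=1/(n+1)$, Kronecker's lemma and the continuity of $\pi_\phi$. □

The main result of the paper is that neither (2.5) nor (2.6) can be improved, even for the scalar scheme (1.1).

**Theorem 2.3** *For every $r>1$ there is a steering model satisfying (A1)$_r$ and (A2), in which $J$ is affine, $\eta^*=1/2$, and the law of $\tau$ under $P^\theta$ does not depend on $\theta$. In this model the following hold for all regular gains and every $\eta_0$.*

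*(i) There is $\kappa>0$, depending only on $r$ and the gain sequence, such that for every $n$*

$$P[\mathcal T\mid\mathcal F_n]\ge\kappa\min\Big\{1,\sum_{k\ge n}a_k^{2r/3}\Big\}\qquad\text{on }\{X_n=o\}.\tag{2.8}$$

*(ii) If (2.5) fails, then $P[\mathcal T]=1$.*

*(iii) Almost surely on $\mathcal T$,*

$$\eta_n=1\ \text{infinitely often}\quad\text{and}\quad\limsup_n\frac1n\sum_{k=1}^nc(X_k)\le V-\frac14.\tag{2.9}$$

For regular gains, no polynomial tail bound can thus exclude $\mathcal T$. Exponential tails can, but only for small gains.

**Theorem 2.4** *Let the gains satisfy (2.2).*

*(i) If $\liminf_nna_n=0$, then $P[\mathcal T]=0$ in every model satisfying (A1)$_\infty$, (A2) and (A3). If (A4) also holds, then (2.7) holds a.s.*

*(ii) If $\liminf_nna_n>0$, there is a steering model satisfying (A1)$_\infty$ and (A2), with $J$ affine and $\eta^*=1/2$, such that for every $\eta_0$, $P[\mathcal T]>0$ and (2.9) holds a.s. on $\mathcal T$.*

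## 3. APPLICATIONS AND EXAMPLES

### Randomizing between two policies

Let $p^0$ and $p^1$ be the transition matrices of two stationary policies, and put $p(\theta)=(1-\theta)p^0+\theta p^1$. Whenever $p_{xy}(\theta)>0$ and $0<\theta<1$,

$$\Big|\frac{d}{d\theta}\log p_{xy}(\theta)\Big|\le\frac1{\min\{\theta,1-\theta\}}.$$

Hence (A2) holds for *any* two policies once the bias is confined to an interval $[\varepsilon,1-\varepsilon]$. It holds on all of $[0,1]$ if the ratios of corresponding entries of $p^0$ and $p^1$ are bounded above and below.

### Two queues and one server

Transience already occurs in a small queueing system. A server completes one job per slot. It serves queue $i\in\{1,2\}$ until that queue is empty and then moves to the other without delay. A job completed at queue $i$ leaves two new jobs in the other queue with probability $q_i$, and none otherwise.

The empty system is the state $o$. From $o$, with probability $1/3$ each, the system stays empty, receives one job at queue 1, or receives one job at queue 2.

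Policy 1 sets $(q_1,q_2)=(3/4,1/12)$ and policy 0 sets $(q_1,q_2)=(1/12,3/4)$. The cost is $-1$ while the server is at queue 1, $+1$ while it is at queue 2, and $0$ at $o$. With $V=0$, the aim is to split the server's time equally between the queues.

**Proposition 3.1** *This is a steering model satisfying (A1)$_\infty$ and (A2). If $\liminf_nna_n>60$, then with positive probability the system never empties after time 0, and $\eta_n$ takes each of the values 0 and 1 infinitely often.*

**Proof.** Condition (A2) holds with $L=8$. Put $z=\frac43(\theta-\frac12)$. Under $P^\theta$, the mean numbers of new jobs per completion are $m_1=\frac56+z$ and $m_2=\frac56-z$, so that $\sqrt{m_1m_2}\le5/6$.

Let $x_1,x_2$ be the queue lengths. Until the system empties, $\sqrt{m_1}\,x_1+\sqrt{m_2}\,x_2$ has increments bounded by 3, with conditional mean at most $-1/(6\sqrt6)$. Azuma's inequality gives (A1)$_\infty$.

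The mean numbers $\nu_i$ of slots spent at queue $i$ in a cycle satisfy $\nu_1=\frac13+m_2\nu_2$ and $\nu_2=\frac13+m_1\nu_1$. Therefore

$$J(\theta)=\frac{\nu_2-\nu_1}{1+\nu_1+\nu_2}=\frac{24z}{55+36z^2},$$

which is strictly increasing for $|z|\le2/3$ and vanishes at $\theta=1/2$.

Now run (1.1), and suppose that a job arrives at time 1. Let $N_0=1,N_1,\dots$ be the lengths of the server's successive visits to the queues. Suppose that $N_{i+1}\ge\frac54N_i$ for all $i<k$. Then visit $k$ ends by time $5N_k$, so for large $k$ every gain used during it is at least $12/N_k$.

The cost drives $\eta_n$ toward the endpoint at which the queue being served has $q_i=3/4$. That endpoint is reached by slot $\lceil N_k/12\rceil$ of the visit, so at least $11N_k/12$ jobs are completed with $q_i=3/4$. Since $\frac{11}{12}\cdot\frac32>\frac54$, Hoeffding's inequality [10] shows that $N_{k+1}\ge\frac54N_k$ with conditional probability at least $1-e^{-\kappa N_k}$, for an absolute constant $\kappa>0$.

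For any finite number of initial visits, the event $N_{k+1}=2N_k$ has positive probability. As $N_k\ge(5/4)^k$, the product of all these conditional probabilities is positive. □

In particular, the scheme can fail for every gain $a(n+1)^{-\rho}$ with $1/2<\rho<1$. By Theorem 2.4, it converges a.s. for $a_n=1/((n+2)\log(n+2))$.

### A chain that tests its controller

The model behind Theorems 2.3 and 2.4 uses its cost to move the parameter, and then tests whether the parameter has moved. It is specified by levels $\alpha_j\in(0,1)$, $j\ge0$. Put

$$\ell_j=2^j,\qquad\beta_j=\prod_{i<j}\alpha_i,\qquad\mu=\sum_{j\ge0}\beta_j\ell_j,$$

and assume that $\mu<\infty$.

The test is Fisher's one-sided randomized test. Let $u$ and $u'$ be the numbers of heads in two series of $\ell_j$ independent tosses. If both series have the same probability of heads, then given $u+u'=z$ the count $u$ has a hypergeometric law $h_z$, which is free of that probability. Choose $\psi_j(u,u')\in[0,1]$ as follows. For each $z$, the function $\psi_j(u,z-u)$ equals 0 below a threshold and 1 above it, and its mean under $h_z$ is exactly $\alpha_j$. The test is *passed* with probability $\psi_j(u,u')$.

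**Lemma 3.2** *Let the two series have probabilities of heads $q,q'\in(0,1)$.*

*(i) The probability of passing equals $\alpha_j$ if $q=q'$, and is at least $\alpha_j$ if $q\ge q'$.*

*(ii) If $q-q'\ge\Delta>0$ and $\ell_j\Delta^2\ge8\log(1/\alpha_j)$, it is at least $1-\exp(-\ell_j\Delta^2/4)$.*

**Proof.** Given $z$, the law of $u$ is proportional to $h_z(u)\vartheta^u$, where $\vartheta=q(1-q')/(q'(1-q))$. This law equals $h_z$ if $q=q'$ and dominates it stochastically if $q\ge q'$. This proves (i).

Suppose that $u-u'\ge\ell_j\Delta/2$. By Hoeffding's inequality for sampling without replacement [10, Thm. 4], the $h_z$-mass of $[u,\infty)$ is at most

$$\exp\big(-(u-u')^2/(2\ell_j)\big)\le\exp(-\ell_j\Delta^2/8)\le\alpha_j.$$

Hence $\psi_j(u,u')=1$. By Hoeffding's inequality for the $2\ell_j$ independent tosses, the event $u-u'<\ell_j\Delta/2$ has probability at most $\exp(-\ell_j\Delta^2/4)$. □

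At every transition of the chain a coin is tossed. It shows heads with probability $1/4$ under policy 0 and $3/4$ under policy 1, hence with probability $q(\theta)=\frac14+\frac\theta2$ at bias $\theta$. The parameter acts only through this coin, so the transition probabilities are affine and (A2) holds with $L=2$. The chain moves as follows.

* From $o$ it stays at $o$ with probability $1/2$. Otherwise it moves to a state $e_1$ on heads and to a state $e_0$ on tails. From $e_0$ or $e_1$ it enters stage 0.
* Stage $j$ lasts $4\ell_j$ steps and is divided into four quarters of length $\ell_j$. The heads tossed on leaving the states of the second quarter are counted in $u$. Those tossed on leaving the states of the fourth quarter are counted in $u'$.
* At the end of stage $j$, the chain enters stage $j+1$ with cleared counters if the test $\psi_j$ is passed. Otherwise it returns to $o$.

A state within a stage records $j$, the position in the stage and the two counters. Let $S$ be the set of states reachable from $o$. Take $V=0$, $c(o)=c(e_0)=0$ and $c(e_1)=2\mu$. In the four quarters of every stage, let the cost be

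$$-2,\qquad0,\qquad+1,\qquad0,\tag{3.1}$$

respectively.

Under $P^\theta$, Lemma 3.2(i) shows that a cycle reaches stage $j$ with probability $\beta_j/2$. Thus the law of $\tau$ is free of $\theta$, the chain is irreducible and aperiodic, and

$$E^\theta\tau=\tfrac32+2\mu,\qquad P^\theta[\tau>t]\le\beta_j\quad\text{for }t\ge2^{j+2}.\tag{3.2}$$

Stage $j$ has total cost $-\ell_j$, so the mean cost of a cycle is $\frac12(2\mu q(\theta)-\mu)$. It follows that

$$J(\theta)=\frac{\mu}{3+4\mu}\Big(\theta-\frac12\Big).\tag{3.3}$$

This is a steering model with $\eta^*=1/2$. By (3.2), the choice $\alpha_j=2^{-r}$ gives (A1)$_r$ with $M=8^r$. The choice $\alpha_j=\exp(-\gamma\ell_j)$, $\gamma>0$, gives (A1)$_\infty$ with $M=e^\gamma$ and $\lambda=\gamma/8$.

## 4. SOME REGULARITY RESULTS

The adaptive and frozen chains will be compared through likelihood ratios. Let $\|\cdot\|_q$ denote the norm of $L^q(P^\theta)$.

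**Lemma 4.1** *Let $\zeta_k>0$ be $\mathcal F_{k+1}$-measurable, with $E^\theta[\zeta_k\mid\mathcal F_k]=1$ and $|\log\zeta_k|\le\delta_k$ for constants $\delta_k$. Put $Z_t=\prod_{k<t}\zeta_k$ and $v_t^2=\sum_{k<t}\delta_k^2$. Then*

$$E^\theta[(Z_t/Z_{t'})^\xi\mid\mathcal F_{t'}]\le\exp(\xi^2v_t^2),\qquad t'\le t,\quad|\xi|\ge1.\tag{4.1}$$

*Moreover, for $q\ge1$ and $v_t\le\bar v$,*

$$\|Z_t-1\|_q\le C(q,\bar v)\,v_t.\tag{4.2}$$

**Proof.** Let $d_k=E^\theta[\log\zeta_k\mid\mathcal F_k]$. Hoeffding's lemma gives

$$E^\theta[\zeta_k^\xi\mid\mathcal F_k]\le\exp(\xi d_k+\xi^2\delta_k^2/2).$$

The case $\xi=1$ and Jensen's inequality show that $-\delta_k^2/2\le d_k\le0$. For $|\xi|\ge1$ the bound is therefore at most $\exp(\xi^2\delta_k^2)$. Successive conditioning yields (4.1).

If $v_t\ge1$, then (4.2) follows from (4.1) with $\xi=q$. If $0<v_t<1$, take $\xi=\pm1/v_t$ to obtain $E^\theta\exp(|\log Z_t|/v_t)\le2e$. Hence $\|\log Z_t\|_{2q}\le Cv_t$. Since $|Z_t-1|\le|\log Z_t|(1+Z_t)$, the Cauchy–Schwarz inequality and (4.1) give (4.2). The case $v_t=0$ is trivial. □

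Now condition on $\mathcal F_n$, suppose that $X_n=o$, and set $\theta=\eta_n$. Each $\eta_{n+k}$ is a function of $X_{n+1},\dots,X_{n+k}$, and $|\eta_{n+k}-\theta|\le Ba_nk$. Shift time by $n$. By (A2), the conditional law of the next $t$ states then has a density $Z_t$ with respect to $P^\theta$ of the form considered in Lemma 4.1, with

$$\zeta_k=\frac{p_{X_kX_{k+1}}(\eta_{n+k})}{p_{X_kX_{k+1}}(\theta)},\qquad\delta_k=LBa_nk,\qquad v_t^2\le L^2B^2a_n^2t^3.\tag{4.3}$$

In particular, $Z_1=1$.

A single application of Hölder's inequality would lose part of the exponent $r$. The next proof avoids that loss by assigning a different Hölder exponent to each dyadic block of the excursion.

**Lemma 4.2** *Under (A1)$_r$, (A2) and (A3), there is a constant $C=C(M,r,L,B)$ such that on $\{X_n=o\}$,*

$$P[\tau_n>t\mid\mathcal F_n]\le Ct^{-r},\qquad0<t\le a_n^{-2/3}.\tag{4.4}$$

**Proof.** It suffices to treat $t\ge2$. Let $2^h\le t<2^{h+1}$, and put

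$$A_j=\{\tau>2^j\},\qquad R_i=Z_{2^{h-i+1}}/Z_{2^{h-i}},\quad1\le i\le h.$$

Then $Z_{2^h}=R_1\cdots R_h$ and $A_h\subset A_{h-i}$. Apply Hölder's inequality with exponent $2^i$ for the factor $I(A_{h-i})R_i$, and exponent $2^h$ for the constant 1. This gives

$$P[\tau_n>t\mid\mathcal F_n]\le E^\theta[I(A_h)Z_{2^h}]\le\prod_{i=1}^h\Big(E^\theta\big[I(A_{h-i})R_i^{2^i}\big]\Big)^{2^{-i}}.\tag{4.5}$$

The event $A_{h-i}$ is determined at the start of the block that defines $R_i$. Since $a_n^28^h\le1$, it follows from (A1)$_r$, (4.1) and (4.3) that

$$E^\theta\big[I(A_{h-i})R_i^{2^i}\big]\le M2^{-r(h-i)}\exp\big(4^iL^2B^2a_n^28^{h-i+1}\big)\le M2^{-r(h-i)}e^{8L^2B^2}.$$

Finally, $\sum_{i=1}^h(h-i)2^{-i}\ge h-3$. The product in (4.5) is therefore at most $Me^{8L^2B^2}2^{-r(h-3)}$, which proves (4.4). □

**Lemma 4.3** *Assume (A1)$_r$ with $r>3/2$, and (A2). If $\phi$ is bounded and Lipschitz in $\theta$ uniformly in $x$, then $\pi_\phi$ is Lipschitz on $G$.*

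**Proof.** The denominator in (2.4) is at least 1 and is the numerator for $\phi=1$. It therefore suffices to treat the numerator. Let $0<\varepsilon=|\theta'-\theta|\le1$. Replacing $\phi(\theta',\cdot)$ by $\phi(\theta,\cdot)$ changes the numerator by at most $C\varepsilon$.

The density of $P^{\theta'}$ with respect to $P^\theta$ satisfies Lemma 4.1 with $\delta_k=L\varepsilon$. Choose $q$ such that $r(1-1/q)>3/2$. For $k+1\le\varepsilon^{-2}$, Hölder's inequality and (4.2) bound the change in the $k$th term of (2.4) by

$$C\,P^\theta[\tau>k]^{1-1/q}\,\|Z_{k+1}-1\|_q\le C\varepsilon(k+1)^{1/2-r(1-1/q)}.$$

These bounds sum to at most $C\varepsilon$. By (A1)$_r$, the remaining terms contribute at most $C\varepsilon^{2r-2}\le C\varepsilon$ under either measure. □

## 5. A PROOF OF THEOREM 2.2

If $r>3$, then (A1)$_3$ holds, and (2.5) with $r=3$ is part of (2.2). It may thus be assumed that $3/2<r\le3$. Put

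$$s=2r/3,\qquad b_n=\max\{a_n,1/(n+1)\},\qquad m_n=\lfloor b_n^{-2/3}\rfloor.$$

Then $\sum_nb_n^s<\infty$. Only indices with $b_n\le1$ are considered below. For these,

$$m_n\le a_n^{-2/3},\qquad m_n^{-r}\le Cb_n^s,\qquad b_n^2m_n^{3-r}\le b_n^s.\tag{5.1}$$

Write $\bar\phi(\theta,x)=\phi(\theta,x)-\pi_\phi(\theta)$. By Lemma 4.3, this function is bounded and Lipschitz in $\theta$. With $T_n=\min\{\tau_n,m_n\}$, define

$$W_n=I(X_n=o)\sum_{k<T_n}w_{n+k}Y_{n+k},\qquad\overline W_n=I(X_n=o)\,w_n\sum_{k<T_n}\bar\phi(\eta_n,X_{n+k+1}).$$

Three estimates are needed. The conditional bounds are all stated on $\{X_n=o\}$.

First, Lemma 4.2 gives

$$E[T_n^2\mid\mathcal F_n]\le1+C\sum_{1\le k<m_n}k^{1-r}\le Cm_n^{3-r},$$

because $k^{1-r}\le m_n^{3-r}k^{-2}$ for $k\le m_n$. By (5.1),

$$b_n^2E[T_n^2\mid\mathcal F_n]\le Cb_n^s,\qquad E|\overline W_n|^2\le Cb_n^s.\tag{5.2}$$

Second, since $|\eta_{n+k}-\eta_n|\le Bb_nk$,

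$$|W_n-\overline W_n|\le C\,I(X_n=o)\Big(b_n^2T_n^2+\sum_{k<T_n}(w_n-w_{n+k})\Big).$$

Taking expectations and using Lemma 4.2 again yields

$$E|W_n-\overline W_n|\le Cb_n^s+C\sum_{1\le k<m_n}k^{-r}(w_n-w_{n+k}).$$

For fixed $k$, the indices $n$ with $m_n>k$ form a half-line, on which $w_n\le k^{-3/2}$. The sum of $w_n-w_{n+k}$ over that half-line telescopes and is at most $k\cdot k^{-3/2}$. Consequently

$$\sum_nE|W_n-\overline W_n|\le C\sum_nb_n^s+C\sum_{k\ge1}k^{-r-1/2}<\infty.\tag{5.3}$$

Third, let $\theta=\eta_n$. By (2.4), the sum of $\bar\phi(\theta,\cdot)$ over a complete frozen cycle has mean zero. Truncate that cycle at $m_n$ and change the measure by (4.3). This gives

$$\big|E[\overline W_n\mid\mathcal F_n]\big|\le Cb_n\sum_{k\ge m_n}P^\theta[\tau>k]+Cb_n\sum_{1\le k<m_n}E^\theta\big[I(\tau>k)\,|Z_{k+1}-1|\big].$$

The first term is at most $Cb_nm_n^{1-r}\le Cb_n^s$. In the second, $v_{k+1}\le LB$ throughout, so Hölder's inequality and (4.2) apply with $q=8$. They bound the second term by

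$$Cb_n^2\sum_{1\le k<m_n}k^{3/2-7r/8}\le Cb_n^2m_n^{3-r}\sum_{k\ge1}k^{r/8-3/2}\le Cb_n^s,$$

where $r/8-3/2\le-9/8$ was used. Hence

$$\big|E[\overline W_n\mid\mathcal F_n]\big|\le Cb_n^s.\tag{5.4}$$

Let $\sigma_1<\sigma_2<\cdots$ be the successive visits to $o$ among the indices considered. Terms with $\sigma_i=\infty$ are set equal to zero. The variable $\overline W_{\sigma_i}$ is $\mathcal F_{\sigma_{i+1}}$-measurable. By (5.2), the partial sums of

$$\overline W_{\sigma_i}-E[\overline W_{\sigma_i}\mid\mathcal F_{\sigma_i}]$$

form an $L^2$-bounded martingale. Together with (5.3) and (5.4), this shows that $\sum_iW_{\sigma_i}$ converges a.s.

It remains to remove the truncation. By Lemma 4.2 and (5.1),

$$P[X_n=o,\ \tau_n>m_n]\le Cb_n^s.$$

The Borel–Cantelli lemma shows that a.s. only finitely many cycles are truncated. Outside $\mathcal T$ every cycle is finite, so the partial sums of $\sum_nw_nY_n$ converge along the times $\sigma_i$. During an untruncated cycle that starts at time $n$, they vary by at most $Cb_nm_n\le Cb_n^{1/3}$, which tends to zero. The whole series therefore converges. □

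## 6. PROOFS OF THEOREMS 2.3 AND 2.4

Both counterexamples use the testing chain of Section 3. Two facts about it hold for all gains satisfying (2.2).

**Lemma 6.1** *Consider the testing chain under the scheme (1.1).*

*(i) Suppose that a cycle starting at time $n$ reaches stage $j$. Conditionally on the past at the start of that stage, the two series of tosses are independent, each with a constant probability of heads, and*

$$q-q'\ge\Delta_{n,j}:=\tfrac12\min\{1,\ \ell_j\,a_{n+8\ell_j}\}.\tag{6.1}$$

*(ii) Almost surely on $\mathcal T$, (2.9) holds.*

**Proof.** Within a stage the costs (3.1) are deterministic, so the iterates are determined at the start of the stage. They are constant during the second and fourth quarters, with values $\eta^+$ and $\eta^-$, say.

Stage $j$ ends before time $n+8\ell_j$. The gains used in any one quarter therefore add up to at least $A=\ell_ja_{n+8\ell_j}$. It follows that $\eta^+\ge\min\{1,2A\}$ and

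$$\eta^+-\eta^-\ge\min\{\eta^+,A\}\ge\min\{1,A\}.$$

This proves (i).

On $\mathcal T$, the last cycle passes through all the stages. By (3.1), the first $k$ steps of any stage have total cost at most $-k/4$. This gives the second assertion in (2.9).

For the first assertion, let $D_j$ be the sum of the gains used in the first quarter of stage $j$ of the last cycle. The gains are nonincreasing, so those of the entire stage add up to at most $4D_j$. Hence $\sum_jD_j=\infty$. If $\eta_n<1$ for all large $n$, then every late stage raises the iterate by at least $2D_j-D_j=D_j$. This is impossible in $[0,1]$. □

**Proof of Theorem 2.3.** Take $\alpha_j=2^{-r}$. The stated properties of the model were verified in Section 3, and (iii) is Lemma 6.1(ii). Below, the constants may depend on $r$ and on the gain sequence. Put $s=2r/3$.

The first step is to show that, for some $\kappa_1>0$ and all $n$,

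$$P[\tau_n=\infty\mid\mathcal F_n]\ge\kappa_1a_n^s\qquad\text{on }\{X_n=o\}.\tag{6.2}$$

Let $\nu=a_n^{-2/3}$. Then $\nu\ge a_0^{-2/3}$. Applying (2.3) between the times 0 and $n$ gives $\nu\le C(n+1)$. For $\ell\ge\nu$ it follows that $(n+1+8\ell)/(n+1)\le C\ell/\nu$. A second use of (2.3) yields

$$a_{n+8\ell}\ge C^{-1}\nu^{-3/2}(\nu/\ell)^{4/3},\qquad\text{so that}\qquad\ell^3a_{n+8\ell}^2\ge C^{-1}(\ell/\nu)^{1/3}.$$

Also $\ell\ge a_0^{-2/3}(\ell/\nu)^{1/3}$. Hence there is $\kappa_2>0$ such that

$$\ell_j\Delta_{n,j}^2\ge\kappa_2(\ell_j/\nu)^{1/3}\qquad\text{whenever }\ell_j\ge\nu.\tag{6.3}$$

Fix $K\ge1$ with $\kappa_2K^{1/3}\ge8r\log2$. Let $j_0$ be the least $j\ge0$ with $\ell_j\ge K\nu$, so that $2^{j_0}\le C\nu$. By Lemmas 6.1(i) and 3.2(i), each stage before $j_0$ is passed with conditional probability at least $2^{-r}$. From $j_0$ onward, Lemma 3.2(ii) applies by (6.3). Therefore

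$$P[\tau_n=\infty\mid\mathcal F_n]\ge\frac12\,2^{-rj_0}\prod_{i\ge0}\Big(1-\exp\big(-\tfrac14\kappa_2(K2^i)^{1/3}\big)\Big).$$

The product is a positive constant, and $2^{-rj_0}\ge C^{-1}\nu^{-r}=C^{-1}a_n^s$. This proves (6.2).

The second step is to sum (6.2) over the cycles. Condition on $\mathcal F_n$ with $X_n=o$, omit this conditioning from the notation, and let $\omega=P[\mathcal T]$. The events $\{X_k=o,\ \tau_k=\infty\}$, $k\ge n$, partition $\mathcal T$. By (6.2),

$$\sum_{k\ge n}a_k^s\,P[X_k=o]\le\omega/\kappa_1.\tag{6.4}$$

Put $\bar m_k=\lceil a_k^{-2/3}\rceil$ and define

$$N=\sum_{k\ge n}I(X_k=o,\ \tau_k>\bar m_k),\qquad\Xi=\sum_{k\ge n}I(X_k=o)\,a_k^s\min\{\tau_k,\bar m_k\}.$$

On $\{X_k=o\}$, Lemma 4.2 gives $P[\tau_k>\bar m_k\mid\mathcal F_k]\le Ca_k^s$. Since $r>1$, it also gives $E[\min\{\tau_k,\bar m_k\}\mid\mathcal F_k]\le C$. Combining these bounds with (6.4),

$$EN+E\,\Xi\le C\omega.\tag{6.5}$$

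Let $R=\sum_{k\ge n}a_k^s$. If $N=0$, the cycles cover all times from $n$ onward and none is truncated. The gains are nonincreasing, so $\Xi\ge R$ in that case. When $R<\infty$, Markov's inequality now gives

$$1\le P[N\ge1]+P[\Xi\ge R]\le C\omega(1+1/R),$$

which is (2.8).

Suppose that $R=\infty$. By (6.5), both $N$ and $\Xi$ are a.s. finite. Outside $\mathcal T$, however, $N<\infty$ means that untruncated cycles cover all sufficiently late times, and this forces $\Xi=\infty$. Thus $\omega=1$. This proves (ii) and the remaining case of (i). □

**Proof of Theorem 2.4.** For (i), let $D$ be the diameter of $G$. Choose $0<\varepsilon\le1$ with $L(D+2)\varepsilon\le\lambda/2$, and let $\Theta$ be a finite $\varepsilon$-net of $G$. Fix $n$ and condition on $\mathcal F_n$ with $X_n=o$.

Since $\liminf_NNa_N=0$, there are arbitrarily large $N$ for which $t=\lceil N/\varepsilon\rceil$ satisfies $Ba_Nt\le\varepsilon$. Consider any path of the next $t$ states, together with the iterates $\eta_n,\dots,\eta_{n+t-1}$ that it determines. Choose $\theta\in\Theta$ within $\varepsilon$ of the last of these iterates.

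The iterates with index at least $N$ lie within $2\varepsilon$ of $\theta$. There are at most $N\le\varepsilon t$ others. By (A2), the conditional probability of the path is at most

$$\exp(LD\varepsilon t+2L\varepsilon t)\le e^{\lambda t/2}$$

times its probability under $P^\theta$. Summing over the paths that avoid $o$ gives

$$P[\tau_n>t\mid\mathcal F_n]\le e^{\lambda t/2}\sum_{\theta\in\Theta}P^\theta[\tau>t]\le|\Theta|\,Me^{-\lambda t/2}.$$

Letting $N\to\infty$ shows that $\tau_n<\infty$ a.s. on $\{X_n=o\}$. As $n$ was arbitrary, $P[\mathcal T]=0$. Condition (A1)$_\infty$ implies (A1)$_3$, so (2.7) follows from Theorem 2.1.

For (ii), there is $a>0$ such that $a_n\ge a/(n+1)$ for all $n$. By (6.1), the first cycle has

$$\Delta_{0,j}\ge\Delta:=\tfrac12\min\{1,a/9\}\qquad\text{for all }j.$$

Use the testing chain with $\alpha_j=\exp(-\ell_j\Delta^2/8)$. It satisfies (A1)$_\infty$, and Lemma 3.2(ii) applies at every stage of the first cycle. Hence

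$$P[\tau=\infty]\ge\frac12\prod_{j\ge0}\big(1-\exp(-2^j\Delta^2/4)\big)>0.$$

Lemma 6.1(ii) completes the proof. □

## 7. CONCLUDING REMARKS

For the gains $a_n=a(n+1)^{-\rho}$, $1/2<\rho\le1$, the results give the following picture under (A2)–(A4).

| Frozen return times | Worst-case probability of failure |
|---|---|
| Tails $O(t^{-r})$, $1<r\le 3/(2\rho)$ | Equal to 1, for every $a>0$ |
| Tails $O(t^{-r})$, $r>3/(2\rho)$ | Positive, and $O(a^{2r/3})$ for fixed $M,r,L,B,\rho$ |
| Exponential tails | Positive for a suitable model, and tending to 0 with $a$ in each fixed model |

In particular, the conditions (2.2) of [15] rule out almost sure failure, once the gains are scaled down, for every model with $r\ge3$ and for no smaller exponent. When $r\le3/2$, one model defeats all regular gain sequences with probability one.

The thresholds are sharp for the class of models considered, and a particular system may do better. The extremal chain is built for the purpose. The two-queue example is more natural, but its transience is proved only when $\liminf_nna_n>60$.

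Finally, (A2) is stronger than the Lipschitz condition (C2) of [15], because it forces all the matrices to have the same support. The counterexamples remain valid under any weaker continuity assumption. The convergence proofs use (A2) in an essential way, and the thresholds without it, or for unbounded costs, are not determined here.
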